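# Federated Learning with Pure Differential Privacy in Õ(d) Rounds via Inexact ADMM and Cutting Planes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under pure differential privacy (DP), the privacy losses of separately protected communication rounds add up, which limits the accuracy of iterative federated learning. We develop an algorithm whose entire transcript is $\epsilon$-DP and which needs no trusted server. For $P$ agents holding $I$ records and a model of dimension $d$, let $\gamma=d\sqrt P/(I\epsilon)$. The excess empirical risk is $\tilde O(\gamma)$ for Lipschitz convex losses and $\tilde O(\gamma^2)$ for a strongly convex objective. Both bounds are optimal up to logarithmic factors when $\epsilon\le d$ and the agents hold equally many records, at least $d/\epsilon$ each. The algorithm uses $\tilde O(\min\{d,1/\gamma\})$ rounds, so its communication grows only polylogarithmically with the amount of data. Neither smoothness nor similarity of the local datasets is assumed.

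## I. Introduction

This paper studies how accurately, and in how many rounds, a convex federated learning (FL) model can be trained when one pure DP budget $\epsilon$ must cover everything the agents send. The benchmark is

$$\gamma:=\frac{d\sqrt P}{I\epsilon},\tag{1}$$

the order of the error in averaging $I$ unit vectors in $\mathbb R^d$ when each of $P$ agents adds $\epsilon$-DP noise to its own sum. We show that a general nonsmooth convex problem can be solved to accuracy $\tilde O(\gamma)$ in $\tilde O(d)$ rounds, the number that a cutting-plane method uses without privacy.

Our starting point is the DP inexact alternating direction method of multipliers (DP-IADMM) of Ryu and Kim [1]. They prove $\bar\epsilon$-DP for each local update. After $T$ rounds their error is $O(1/(\bar\epsilon\sqrt T))$, $O(1/(\bar\epsilon^2\sqrt T))$, and $O(1/(\bar\epsilon^2T))$ for smooth, nonsmooth, and strongly convex objectives, respectively. With one local update per round, composition requires $\bar\epsilon=\epsilon/T$. Suppressing the other problem constants, the last two bounds then become $(1+\gamma^2T^2)/\sqrt T$ and $(1+\gamma^2T^2)/T$. These never fall below order $\sqrt\gamma$ and $\gamma$.

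**Related Work.** Private ADMM was studied earlier in [3], [4], and [2] extends [1] to local constraint sets and Gaussian noise. With a trusted curator, the optimal pure DP risk is of order $d/(I\epsilon)$ [5]; see [6], [7] for recent algorithms. Those guarantees concern the final model and do not cover messages between agents.

For an untrusted server, Lowy and Razaviyayn [8] and Gao et al. [9] obtain optimal rates under the weaker notion of $(\epsilon,\delta)$-DP. The latter reach risk $\alpha$ for nonsmooth losses in $\tilde O(1/\alpha)$ rounds by smoothing and acceleration. Their privacy accounting needs $\delta>0$. Correlated noise can exploit slowly changing gradients [10], [11], but there the slow change comes from smoothness. Cutting-plane methods with inexact gradients appear in [12], and [13] exploits their tolerance of isotropic noise.

The table compares pure DP guarantees for Lipschitz convex losses, omitting logarithms. The first three rows are our evaluation of known methods when the budget is divided equally among the rounds. We know of no published protocol that attains the risk in the last row for this class.

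| Method | Excess risk | Rounds |
|---|---|---|
| DP-IADMM [1] | $\gamma^{1/2}$ | $1/\gamma$ |
| Smoothing and acceleration, as in [9] | $\gamma^{2/3}$ | $\gamma^{-2/3}$ |
| Cutting planes with isotropic noise, as in [13] | $\sqrt d\,\gamma$ | $d$ |
| This paper | $\gamma$ | $\min\{d,1/\gamma\}$ |

Several ingredients are borrowed. Treating the multipliers as a no-regret player is the Fenchel game viewpoint [14], and our memory term is modeled on discrete fractional derivatives [15]. The server uses the center-of-gravity method [16], [17], target levels as in bundle methods [18], and optimistic gradient steps [19], [20]. The noise combines the Haar basis [21], norm-based densities [22], and the Huber function [23]. The restart scheme follows [24]. The lower bound uses the padding argument of [5] and the conditional independence argument of [25].

**Contributions.** We keep the linearized local updates of DP-IADMM and redesign its multipliers, noise, and server step. This yields:

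- Local updates whose multipliers vary slowly at every time scale, for every record and every sequence of server queries (Proposition 1).
- A proof that the whole transcript is purely DP, although with high probability the noise coincides with independent Gaussian noise (Proposition 2 and Theorem 1).
- A search over the penalty parameter that makes these multipliers usable as cutting planes. It gives risk $\tilde O(\gamma)$ in $\tilde O(d)$ rounds (Theorem 2), which is the main result.
- A rate $\tilde O(1/T+\gamma)$ in every dimension, risk $\tilde O(\gamma^2)$ under strong convexity, and matching lower bounds on the risk (Theorems 3–5).

**Organization and Notation.** Section II fixes the model. Section III presents the algorithm with its privacy and convergence analyses, and Section IV gives the lower bound. The proofs are in the appendices.

We write $[A]=\{1,\dots,A\}$, $\|\cdot\|$ for the Euclidean norm, $\mathbb B$ for the unit ball of $\mathbb R^d$, and $\Pi_{\mathcal S}$ for the projection onto $\mathcal S$. The letters $C,c$ denote positive absolute constants whose values may change. The symbol $\tilde O$ hides powers of $\log(dP/\gamma)$.

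## II. Preliminaries

**Distributed ERM.** The records are indexed by $[I]$, which is partitioned into public index sets $\mathcal I_1,\dots,\mathcal I_P$. Agent $p$ holds the records in $\mathcal I_p$. Record $i$ determines a loss $\ell_i$, which includes any regularizer. The empirical risk minimization (ERM) problem is

$$F^*:=\min_{w\in\mathcal W}F(w),\qquad F(w):=\frac1I\sum_{i=1}^I\ell_i(w),\tag{2}$$

and $w^*$ denotes a minimizer.

**Assumption 1.**

(i) $\mathcal W\subset\mathbb R^d$ is compact and convex, with nonempty interior and diameter at most $D$.

(ii) The loss $\ell$ of every possible record is convex on $\mathcal W$ and has a Borel subgradient selection with $\|\ell'(w)\|\le G$ on $\mathcal W$.

Fix a public point $w^0\in\mathcal W$. The algorithms are described after rescaling to $G=D=1$ and subtracting $\ell_i(w^0)$ from each $\ell_i$. Then $|\ell_i|\le1$ on $\mathcal W$, $F(w^0)=0$, and $F^*\in[-1,0]$.

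**Protocols.** A protocol has finitely many rounds. In each round the server sends instructions and the agents reply. A reply depends on the transcript so far, the agent's data, and its private randomness, which is independent across agents. The transcript consists of all messages and the server's randomness, and it determines the output $\hat w\in\mathcal W$.

**Definition 1.** A protocol is $\epsilon$-DP if replacing one record changes the probability of every set of transcripts by a factor of at most $e^\epsilon$.

**Inexact ADMM.** For a loss $\ell$, a global model $w$, a multiplier $\hat\lambda$, and a penalty $\rho$, the local ADMM step is

$$z\in\arg\min_{z\in\mathcal W}\Big\{\ell(z)-\langle\hat\lambda,z\rangle+\frac\rho2\|w-z\|^2\Big\},\qquad \lambda=\hat\lambda+\rho(w-z).$$

By the optimality condition, $x\mapsto\ell(z)+\langle\lambda,x-z\rangle$ is an affine minorant of $\ell$ on $\mathcal W$. Inexact ADMM replaces the minimization by linearized steps. Our version returns an exact minorant despite being inexact.

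**Cutting Planes.** We use one geometric fact.

**Lemma 1 (Grünbaum [17]).** A halfspace whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume.

## III. Differentially Private IADMM with Cutting Planes

The parameters are integers $L\ge\max\{10,\log_2(dP)\}$ and $T=2^J$ with $1\le J\le2L$. Put

$$\iota:=2^{-L},\qquad E:=16/\iota^2,\qquad \mathcal K:=\{1,2,4,\dots,T/2\}.$$

Here $\iota$ is a tolerance, $E$ is the number of local updates, and $\mathcal K$ is a set of $J$ time lags.

**Multiple Local Updates.** Each record has its own multiplier. Given $w\in\mathcal W$, a weight $\tau\in[0,1]$, a reference multiplier $\hat\lambda$, and $s>0$, the agent sets $z^1=w$ and computes, for $j\in[E]$,

$$u^j=\Pi_{\mathbb B}\Big(\hat\lambda+\frac\tau s(w-z^j)\Big),\qquad z^{j+1}=\Pi_{\mathcal W}\Big(z^j-\frac{\ell'(z^j)-u^j}{2\sqrt E}\Big).\tag{3}$$

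Thus the penalty is $\rho=\tau/s$. The result is a value and a slope,

$$v(\tau)=\frac1E\sum_{j=1}^E\big[\ell(z^j)+\langle u^j,w-z^j\rangle\big]-\frac\iota2,\qquad \lambda(\tau)=\frac1E\sum_{j=1}^Eu^j.\tag{4}$$

**Multipliers with Memory.** Let $c_k:=k^{-1}/\sum_{k'\in\mathcal K}k'^{-1}$, so that $1/(2k)\le c_k\le1/k$. Record $i$ starts with $\lambda_i^t=0$ for $t\le0$ and $s_i^1=\iota$. It uses

$$\hat\lambda_i^t=\sum_{k\in\mathcal K}c_k\lambda_i^{t-k},\qquad q_i^t=\sum_{k\in\mathcal K}c_k\|\lambda_i^t-\lambda_i^{t-k}\|^2,\qquad s_i^{t+1}=s_i^t\Big(1+\frac{q_i^t}{6J}\Big).\tag{5}$$

A multiplier that has moved a great deal therefore becomes harder to move. We write $v_i^t(\tau),\lambda_i^t(\tau)$ for (4) computed from $(\ell_i,w^t,\hat\lambda_i^t,s_i^t)$.

**DP via Jointly Sampled Noise.** We decompose $(\mathbb R^d)^T$ into orthogonal Haar subspaces. The subspace $\mathcal H_0$ consists of the constant sequences and has dimension $m_0=d$. For $k\in\mathcal K$, split $[T]$ into consecutive blocks of length $2k$. A sequence is in $\mathcal H_k$ if, on each block, it equals some vector on the second half and the negative of that vector on the first half. This subspace has dimension $m_k=dT/(2k)$.

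With $h_R(r):=\int_0^r\min\{u,R\}\,du$, define the density

$$f(x)\propto\exp\Big(-\sum_{k\in\mathcal K\cup\{0\}}h_{R_k}\big(\|\Pi_{\mathcal H_k}x\|\big)\Big),\qquad R_k:=4\sqrt{Lm_k}.\tag{6}$$

A run with budget $\epsilon_0$ uses the noise scales

$$\sigma:=\frac{128L^2\sqrt{dT}}{\epsilon_0},\qquad b:=\frac{12T(L+6)}{\epsilon_0}.\tag{7}$$

**Algorithm 1** (One run with budget $\epsilon_0$ and a fixed number $M\le L+6$ of probes per iteration).

1. Each agent $p$ samples $(\zeta_p^1,\dots,\zeta_p^T)$ from $f$.
2. For $t\in[T]$:
   - (a) The server broadcasts $w^t\in\mathcal W$.
   - (b) It makes $M$ successive *probes*. In each it broadcasts some $\tau\in[0,1]$, and agent $p$ returns $\sum_{i\in\mathcal I_p}v_i^t(\tau)$ plus fresh Laplace noise of scale $b$. The sum of the replies divided by $I$ is denoted by $\tilde v^t(\tau)$.
   - (c) It broadcasts $\tau^t,\tau_+^t,\omega^t\in[0,1]$ with $|\tau_+^t-\tau^t|\le\iota/16$.
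   - (d) For each record, the agent sets
     $$(v_i^t,\lambda_i^t)=(1-\omega^t)\big(v_i^t(\tau^t),\lambda_i^t(\tau^t)\big)+\omega^t\big(v_i^t(\tau_+^t),\lambda_i^t(\tau_+^t)\big)$$
     and updates $s_i^{t+1}$ by (5).
   - (e) Agent $p$ sends $\sum_{i\in\mathcal I_p}\lambda_i^t+\sigma\zeta_p^t$. The sum of the replies divided by $I$ is denoted by $\tilde g^t$.
3. If $\sum_t\tau^t>0$, the server forms $\bar w=\sum_t\tau^tw^t/\sum_t\tau^t$.

The server *commits to* $\tau$ if it takes $\tau^t=\tau_+^t=\tau$ and $\omega^t=0$ in step (c).

**Server Update.** Slowly varying minorants are accurate only on average. An individual one may be too low at $w^t$ to justify a cut, whereas a very high one weakens the bound on the average. The server therefore tunes $\tau$ until the aggregated minorant meets a target level $\theta$. Each iteration then gives either a valid cut or a full unit of weight in $\bar w$.

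**Algorithm 2** (Cutting-plane server). Let $T$ be the least power of two with $T\ge4dL$, so that $T<8dL\le4^L$. Set $\theta_-=-1$, $\theta_+=0$, and $\hat w=w^0$. Repeat the following $L$ times.

1. Put $\theta=(\theta_-+\theta_+)/2$ and $\mathcal C=\mathcal W$. Start a fresh run of Algorithm 1 with $\epsilon_0=\epsilon/L$ and $M=L+6$.
2. In iteration $t$, let $w^t$ be the centroid of $\mathcal C$, and probe $\tau=1$ and $\tau=0$.
   - (a) If $\tilde v^t(1)\le\theta$, commit to $1$.
   - (b) Otherwise, if $\tilde v^t(0)\ge\theta$, commit to $0$.
   - (c) Otherwise, bisect $[0,1]$ with $L+4$ probes, keeping an interval $[\tau^t,\tau_+^t]$ with $\tilde v^t(\tau^t)\le\theta<\tilde v^t(\tau_+^t)$. Choose $\omega^t$ so that $(1-\omega^t)\tilde v^t(\tau^t)+\omega^t\tilde v^t(\tau_+^t)=\theta$.

   Probes that are not needed are made at $\tau=0$ and ignored. In cases (b) and (c), after receiving $\tilde g^t$, make the *cut*
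   $$\mathcal C\leftarrow\mathcal C\cap\{x:\langle\tilde g^t,x-w^t\rangle\le0\}.$$
3. If the run made fewer than $T/2$ cuts, set $\theta_+=\theta$ and $\hat w=\bar w$. Otherwise set $\theta_-=\theta$.

When $d$ is large compared with $1/\gamma$, a simpler server needs fewer rounds.

**Algorithm 3** (Gradient server). Run Algorithm 1 once with $\epsilon_0=\epsilon$ and $M=0$, always committing to $1$, and output $\hat w=\bar w$. With $x^1=w^0$, $\tilde g^0=0$, and $\eta=(L+L^{5/2}\gamma T)^{-1}$, use

$$w^t=\Pi_{\mathcal W}(x^t-\eta\tilde g^{t-1}),\qquad x^{t+1}=\Pi_{\mathcal W}(x^t-\eta\tilde g^t).$$

### A. Privacy Analysis

Pure DP requires a sensitivity bound on every transcript, including very unlikely ones. The first proposition is accordingly deterministic.

**Proposition 1.** Under Assumption 1, the following hold for every record $i$ and every sequence of instructions allowed in Algorithm 1.

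(a) All values $v_i^t(\tau)$ and $v_i^t$ lie in $[-3,3]$, $\|\lambda_i^t\|\le1$, and
$$v_i^t+\langle\lambda_i^t,x-w^t\rangle\le\ell_i(x)\quad\text{for all }x\in\mathcal W.$$

(b) If $\sum_t\tau^t>0$, then $\sum_{t=1}^T\tau^t\big(\ell_i(\bar w)-v_i^t\big)\le4T\iota$.

(c) $\displaystyle\sum_{k\in\mathcal K}\frac1k\sum_{t=1}^T\|\lambda_i^t-\lambda_i^{t-k}\|^2\le80L^2$.

*Proof.* See Appendix A.

**Proposition 2.** The density (6) has the following properties.

(a) If $\lambda_i=(\lambda_i^1,\dots,\lambda_i^T)$ is any sequence as in Proposition 1, then for all $x$,
$$|\ln f(x+\lambda_i/\sigma)-\ln f(x)|\le\epsilon_0/4.$$

(b) A sample from $f$ can be coupled with a standard Gaussian vector in $(\mathbb R^d)^T$ so that they differ with probability at most $(2L+1)e^{-4L}$.

*Proof.* See Appendix B.

**Theorem 1.** Under Assumption 1, Algorithm 1 is $\epsilon_0$-DP however the server chooses its instructions. Algorithms 2 and 3 are $\epsilon$-DP.

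*Proof.* See Appendix C.

### B. Convergence Analysis

The bounds below are in the original units, with $\gamma$ from (1).

**Theorem 2.** Suppose that Assumption 1 holds and $L\ge\max\{10,\log_2(dP)\}$. Algorithm 2 uses $O(dL^3)$ rounds, and with probability at least $1-2^{-L}$,

$$F(\hat w)-F^*\le C\,GD\,\big(2^{-L}+L^4\gamma\big).\tag{8}$$

*Proof.* See Appendix D.

**Theorem 3.** Suppose that Assumption 1 holds, $L\ge\max\{10,\log_2(dP)\}$, and $T\in[2,2^L]$ is a power of two. Algorithm 3 uses $T$ rounds, and with probability at least $1-2^{-L}$,

$$F(\hat w)-F^*\le C\,GD\,\Big(\frac LT+L^{5/2}\gamma\Big).\tag{9}$$

*Proof.* See Appendix E.

Compared with the composed bound $T^{-1/2}+\gamma^2T^{3/2}$ from [1], the optimization term in (9) decays faster, and the privacy term no longer grows polynomially with $T$. Choosing between the two servers gives the following statement.

**Theorem 4.** Suppose that Assumption 1 holds and $\gamma\le1$. Let
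$$L=\max\{10,\lceil\log_2(dP/\gamma^2)\rceil\},\qquad N=\min\{dL^3,1/\gamma\}.$$

(i) There is an $\epsilon$-DP protocol with $O(N)$ rounds and
$$\mathbb E[F(\hat w)]-F^*\le CL^4\,GD\,\gamma.$$

(ii) If $F$ is $\mu$-strongly convex for a known $\mu>0$, there is an $\epsilon$-DP protocol with $O(N\log L)$ rounds and
$$\mathbb E[F(\hat w)]-F^*\le CL^{10}\,G^2\gamma^2/\mu.$$

In both protocols, each agent sends at most $d$ numbers per round.

*Proof.* See Appendix F.

**Remark 1.** These results count communication. The local work is polynomial in $I$, $d$, and $1/\gamma$, given subgradients and projections, and we have not optimized it. Exact centroids are expensive to compute. The volume argument uses them only through Lemma 1, for which randomized substitutes are studied in [26].

## IV. Optimality of the Risk

Additional rounds cannot improve Theorem 4 by more than its logarithmic factors.

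**Theorem 5.** Suppose that every agent holds $n$ records and $\epsilon\le d\le n\epsilon$.

(i) For all $G,D>0$, there are a domain and a family of quadratic losses satisfying Assumption 1 such that every $\epsilon$-DP protocol has $\mathbb E[F(\hat w)]-F^*\ge c\,GD\gamma$ on some dataset.

(ii) For all $G,\mu>0$, there are a domain and a family of $G$-Lipschitz, $\mu$-strongly convex quadratic losses such that every $\epsilon$-DP protocol has $\mathbb E[F(\hat w)]-F^*\ge c\,G^2\gamma^2/\mu$ on some dataset.

*Proof.* See Appendix G.

## V. Conclusion

Pure DP of the full transcript is compatible with near-minimax accuracy and $\tilde O(\min\{d,1/\gamma\})$ rounds, for nonsmooth losses and arbitrary local datasets. Each agent sends $\tilde O(d^2)$ numbers in total.

Some questions remain. We do not prove a lower bound on the number of rounds, and we do not know whether the logarithmic factors in the risk are necessary. When $n\epsilon<d$, the upper bounds still hold, but we do not claim that they are optimal.

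## References

[1] M. Ryu and K. Kim, "Differentially private federated learning via inexact ADMM with multiple local updates," arXiv:2202.09409, 2022.

[2] M. Ryu and K. Kim, "Differentially private distributed convex optimization," arXiv:2302.14514, 2023.

[3] T. Zhang and Q. Zhu, "Dynamic differential privacy for ADMM-based distributed classification learning," *IEEE Trans. Inf. Forensics Security*, vol. 12, 2017.

[4] Z. Huang, R. Hu, Y. Guo, E. Chan-Tin, and Y. Gong, "DP-ADMM: ADMM-based distributed learning with differential privacy," *IEEE Trans. Inf. Forensics Security*, vol. 15, 2020.

[5] R. Bassily, A. Smith, and A. Thakurta, "Private empirical risk minimization: Efficient algorithms and tight error bounds," *FOCS*, 2014.

[6] Y. Lin, E. Wang, Y.-A. Ma, and Y.-X. Wang, "Purifying approximate differential privacy with randomized post-processing," arXiv:2503.21071, 2025.

[7] A. Lowy, "Optimal rates for pure ε-differentially private stochastic convex optimization with heavy tails," arXiv:2604.06492, 2026.

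[8] A. Lowy and M. Razaviyayn, "Private federated learning without a trusted server: Optimal algorithms for convex losses," *ICLR*, 2023.

[9] C. Gao, A. Lowy, X. Zhou, and S. J. Wright, "Private heterogeneous federated learning without a trusted server revisited: Error-optimal and communication-efficient algorithms for convex losses," *ICML*, 2024.

[10] Q. Zhang, H. Tran, and A. Cutkosky, "Differentially private online-to-batch for smooth losses," *NeurIPS*, 2022.

[11] C. A. Choquette-Choo, A. Ganesh, and A. Thakurta, "Optimal rates for O(1)-smooth DP-SCO with a single epoch and large batches," arXiv:2406.02716, 2024.

[12] V. Feldman, C. Guzmán, and S. Vempala, "Statistical query algorithms for mean vector estimation and stochastic convex optimization," *SODA*, 2017.

[13] A. Marsden, L. O'Carroll, A. Sidford, and C. Zhang, "Isotropic noise in stochastic and quantum convex optimization," arXiv preprint, 2025.

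[14] J.-K. Wang, J. Abernethy, and K. Y. Levy, "No-regret dynamics in the Fenchel game: A unified framework for algorithmic convex optimization," *Math. Program.*, 2024.

[15] B. Jin, R. Lazarov, and Z. Zhou, "Numerical methods for time-fractional evolution equations with nonsmooth data: A concise overview," arXiv:1805.11309, 2018.

[16] A. Yu. Levin, "On an algorithm for the minimization of convex functions," *Soviet Math. Dokl.*, 1965; D. J. Newman, "Location of the maximum on unimodal surfaces," *J. ACM*, 1965.

[17] B. Grünbaum, "Partitions of mass-distributions and of convex bodies by hyperplanes," *Pacific J. Math.*, vol. 10, 1960.

[18] C. Lemaréchal, A. Nemirovskii, and Y. Nesterov, "New variants of bundle methods," *Math. Program.*, vol. 69, 1995.

[19] C.-K. Chiang et al., "Online optimization with gradual variations," *COLT*, 2012.

[20] A. Rakhlin and K. Sridharan, "Optimization, learning, and games with predictable sequences," *NeurIPS*, 2013.

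[21] X. Xiao, G. Wang, and J. Gehrke, "Differential privacy via wavelet transforms," *ICDE*, 2010.

[22] M. Hardt and K. Talwar, "On the geometry of differential privacy," *STOC*, 2010.

[23] R. A. Gowtham et al., "Introducing the Huber mechanism for differentially private low-rank matrix completion," arXiv preprint, 2022.

[24] V. Feldman, T. Koren, and K. Talwar, "Private stochastic convex optimization: Optimal rates in linear time," *STOC*, 2020.

[25] A. Beimel, K. Nissim, and E. Omri, "Distributed private data analysis: Simultaneously solving how and what," *CRYPTO*, 2008.

[26] D. Bertsimas and S. Vempala, "Solving convex programs by random walks," *J. ACM*, vol. 51, 2004.

## Appendix A. Proof of Proposition 1

We fix a record and omit its index.

### A. The minorant property

The bounds $|v(\tau)|\le3$ and $\|\lambda(\tau)\|\le1$ follow from (4) and the normalization. The $z$-update in (3) is a projected step of size $1/(2\sqrt E)$ along a vector of norm at most $2$. Expanding $\|z^{j+1}-x\|^2$ and summing gives, for every $x\in\mathcal W$,

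$$\frac1E\sum_j\langle\ell'(z^j)-u^j,z^j-x\rangle\le\frac2{\sqrt E}=\frac\iota2.$$

Since $\ell(z^j)\le\ell(x)+\langle\ell'(z^j),z^j-x\rangle$, we obtain

$$v(\tau)+\langle\lambda(\tau),x-w\rangle=\frac1E\sum_j\big[\ell(z^j)+\langle u^j,x-z^j\rangle\big]-\frac\iota2\le\ell(x).$$

These properties are preserved by the convex combination in step (d) of Algorithm 1. This proves (a).

### B. Inequality for a fixed iteration

Fix $x\in\mathcal W$. Put $g=\ell'(x)$ and $a(y)=\ell(x)+\langle g,y-x\rangle$. Because $g\in\mathbb B$, the projection defining $u^j$ gives

$$\tau\langle g-u^j,w-z^j\rangle\le s\langle u^j-\hat\lambda,g-u^j\rangle.$$

Also $a(w)\le\ell(z^j)+\langle g,w-z^j\rangle$, since $a(z^j)\le\ell(z^j)$. Therefore

$$\tau\big[a(w)-\ell(z^j)-\langle u^j,w-z^j\rangle\big]\le s\langle u^j-\hat\lambda,g-u^j\rangle.$$

The right-hand side is concave in $u^j$, so averaging over $j$ yields

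$$\tau\,[a(w)-v(\tau)]\le s\langle\lambda(\tau)-\hat\lambda,g-\lambda(\tau)\rangle+\iota/2.\tag{10}$$

Apply (10) in iteration $t$ with both $\tau^t$ and $\tau_+^t$. The bracket has absolute value at most $5$, so replacing its coefficient $\tau_+^t$ by $\tau^t$ costs at most $5\iota/16$. Taking the convex combination and using concavity again, we get

$$\tau^t[a(w^t)-v^t]\le s^t\langle\lambda^t-\hat\lambda^t,g-\lambda^t\rangle+\iota.\tag{11}$$

### C. Summation over the iterations

Let $\delta^t=\|g-\lambda^t\|^2\in[0,4]$. By (5),

$$\langle\lambda^t-\hat\lambda^t,g-\lambda^t\rangle=\frac12\sum_{k\in\mathcal K}c_k(\delta^{t-k}-\delta^t)-\frac{q^t}2.$$

The sequence $s^t$ is nondecreasing. Summation by parts within each of the $k$ residue classes modulo $k$ thus gives

$$\sum_{t=1}^Ts^t(\delta^{t-k}-\delta^t)\le4k\,s^{T+1}.$$

Moreover, $\sum_kkc_k\le J$, and (5) gives $\sum_ts^tq^t=6J(s^{T+1}-\iota)$. Summing (11) and using $1\le J\le T$, we find

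$$\sum_{t=1}^T\tau^t[a(w^t)-v^t]\le T\iota+2Js^{T+1}-3J(s^{T+1}-\iota)\le4T\iota-s^{T+1}.\tag{12}$$

For $x=\bar w$ we have $\sum_t\tau^ta(w^t)=\sum_t\tau^t\ell(\bar w)$, which proves (b).

For any $x$, the left-hand side of (12) is at least $-5T$. Hence $s^{T+1}\le6T$. Since $q^t/(6J)\le1$ and $y\le\log_2(1+y)$ on $[0,1]$,

$$\sum_t\frac{q^t}{6J}\le\log_2\frac{s^{T+1}}{s^1}\le\log_2\frac{6T}\iota\le3L+3\le3.3L.$$

With $J\le2L$ this gives $\sum_tq^t\le40L^2$. Part (c) follows from $1/k\le2c_k$. ∎

## Appendix B. Proof of Proposition 2

(a) Let $k\in\mathcal K$. On one block, $\Pi_{\mathcal H_k}\lambda_i$ takes the values $\pm\frac1{2k}\sum_t(\lambda_i^t-\lambda_i^{t-k})$, where $t$ runs over the second half of the block. The Cauchy–Schwarz inequality gives

$$\|\Pi_{\mathcal H_k}\lambda_i\|^2\le\frac12\sum_{t=1}^T\|\lambda_i^t-\lambda_i^{t-k}\|^2.$$

Also $\|\Pi_{\mathcal H_0}\lambda_i\|\le\sqrt T$. By Proposition 1(c) and Cauchy–Schwarz over the at most $2L$ lags,

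$$\sum_{k\in\mathcal K\cup\{0\}}\sqrt{m_k}\,\|\Pi_{\mathcal H_k}\lambda_i\|\le\sqrt{dT}\Big(1+\frac12\sqrt{2L\cdot80L^2}\Big)\le8L^{3/2}\sqrt{dT}.$$

The function $h_R$ is $R$-Lipschitz. The change in $\ln f$ is therefore at most $32L^2\sqrt{dT}/\sigma=\epsilon_0/4$.

(b) Under $f$, the $J+1$ Haar components are independent. Consider one of dimension $m$, in orthonormal coordinates, with $R=4\sqrt{Lm}$. Put

$$Z=(2\pi)^{-m/2}\int_{\mathbb R^m}e^{-h_R(\|x\|)}\,dx.$$

Since $h_R(r)\le r^2/2$, the density of this component is at least $1/Z$ times the standard Gaussian density. The two laws can thus be coupled to agree with probability at least $1/Z$.

For $\|x\|\le R$ we have $h_R(\|x\|)=\|x\|^2/2$. For $\|x\|>R$,

$$h_R(\|x\|)=R\|x\|-\frac{R^2}2\ge\frac{R^2}4+\frac{R\|x\|}4\ge4L+\|x\|_1.$$

Hence $Z\le1+(2\pi)^{-m/2}2^me^{-4L}\le1+e^{-4L}$. We couple the components independently and apply a union bound. ∎

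## Appendix C. Proof of Theorem 1

Condition on the server's randomness. List the scalar coordinates of all replies in time order as $y=(y_1,\dots,y_m)$. Their number and types are fixed in advance, and they determine the server's instructions.

For a dataset $\mathcal D$, each coordinate has the form

$$y_j=\psi_j(y_1,\dots,y_{j-1};\mathcal D)+\chi_j,$$

where $\psi_j$ is the noiseless reply. The noise vector $\chi$ has a density that does not depend on $\mathcal D$. The map $y\mapsto y-\psi(y;\mathcal D)$ is a triangular bijection, and it preserves Lebesgue measure by Fubini's theorem. So the density of the transcript at $y$ equals the density of $\chi$ at $y-\psi(y;\mathcal D)$. This does not require the coordinates of $\chi$ to be independent.

Fix $y$ and replace record $i\in\mathcal I_p$. The instructions are unchanged, and so are the values and multipliers of every other record.

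- The vector noise of agent $p$ is shifted by the difference of two sequences as in Proposition 1. By Proposition 2(a), its log density changes by at most $\epsilon_0/2$.
- Each probe reply of agent $p$ has its noiseless part changed by at most $6$. The Laplace log densities change by at most $6TM/b\le\epsilon_0/2$ in total.

Thus Algorithm 1, and with it Algorithm 3, has the stated guarantee. Algorithm 2 consists of $L$ adaptively chosen runs with fresh noise and budget $\epsilon/L$ each. Multiplying their conditional density ratios gives $\epsilon$-DP. ∎

## Appendix D. Proof of Theorem 2

There are $L$ runs with $T<8dL$ iterations each, and an iteration takes $L+7$ rounds. This gives the round count.

Write $\bar v^t(\tau)$, $\bar v^t$, and $\bar\lambda^t$ for the averages over all $I$ records. Put $\xi^t=\tilde g^t-\bar\lambda^t$. Proposition 1(a) and (b) give

$$\bar v^t+\langle\bar\lambda^t,x-w^t\rangle\le F(x)\ \ (x\in\mathcal W),\qquad \sum_t\tau^t\big(F(\bar w)-\bar v^t\big)\le4T\iota.\tag{13}$$

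### A. Bounds on the noise

By Proposition 2(b), the execution can be coupled with one in which all $\zeta_p^t$ are independent standard Gaussian vectors. The two differ with probability at most $LP(2L+1)e^{-4L}\le2^{-L-1}$. We analyze the Gaussian execution.

There $\xi^t$ is independent of $w^t$ and $\bar\lambda^t$. Its coordinates are independent centered Gaussians with standard deviation

$$\varsigma=\frac{\sigma\sqrt P}I=128L^2\sqrt{\frac Td}\;\frac{\epsilon}{\epsilon_0}\,\gamma.\tag{14}$$

In particular $\tilde g^t\ne0$ almost surely. Each coordinate of $\xi^t$, and also $\langle\xi^t,w^*-w^t\rangle$, exceeds $4\varsigma\sqrt L$ in absolute value with probability at most $2e^{-8L}$.

A sum $S$ of $P$ independent Laplace variables of scale $b$ satisfies

$$\mathbb E\exp\Big(\frac{S}{2b\sqrt P}\Big)=\Big(1-\frac1{4P}\Big)^{-P}\le\frac43.$$

Hence $\mathbb P(|S|>16bL\sqrt P)\le3e^{-8L}$. Define

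$$\alpha:=\max\big\{4\varsigma\sqrt L,\ 16bL\sqrt P/I\big\}\le CL^4\gamma,$$

where we used (7), $T<8dL$, and $\epsilon_0=\epsilon/L$.

There are $LT(d+L+7)\le2^{5L}$ events in total, and $\iota\sqrt d\le1$. With probability at least $1-2^{-L-1}$, all probes and iterations therefore satisfy

$$|\tilde v^t(\tau)-\bar v^t(\tau)|\le\alpha,\qquad |\langle\xi^t,w^*-w^t\rangle|\le\alpha,\qquad \iota\|\xi^t\|\le\alpha.\tag{15}$$

We assume (15) from now on. The three cases of Algorithm 2 then give

- in case (a), $\tau^t=1$ and $\bar v^t\le\theta+\alpha$;
- in case (b), $\tau^t=0$ and $\bar v^t\ge\theta-\alpha$;
- in case (c), $|\bar v^t-\theta|\le\alpha$.

The last assertion holds because $\bar v^t-\theta$ is a convex combination of two probe errors. No continuity or monotonicity in $\tau$ is used.

### B. A run with few cuts finds a good point

Suppose a run makes fewer than $T/2$ cuts. Then case (a) occurs more than $T/2$ times, so $\sum_t\tau^t\ge T/2$. In all three cases $\tau^t\bar v^t\le\tau^t(\theta+\alpha)$. The second inequality in (13) gives

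$$F(\bar w)\le\theta+\alpha+8\iota.\tag{16}$$

### C. A run with a sufficiently high level makes few cuts

Suppose $\theta\ge F^*+3\alpha+\iota$, and let $\mathcal S=w^*+\iota(\mathcal W-w^*)\subset\mathcal W$. Every $x\in\mathcal S$ satisfies $\|x-w^*\|\le\iota$. Hence $F(x)\le F^*+\iota$, and (15) gives $\langle\xi^t,x-w^t\rangle\le2\alpha$.

Whenever a cut is made, $\bar v^t\ge\theta-\alpha$. The first inequality in (13) then gives, for $x\in\mathcal S$,

$$\langle\tilde g^t,x-w^t\rangle\le F(x)-\bar v^t+2\alpha\le F^*+\iota-\theta+3\alpha\le0.$$

So $\mathcal S\subset\mathcal C$ throughout the run, and $\operatorname{vol}(\mathcal C)\ge2^{-dL}\operatorname{vol}(\mathcal W)$. By Lemma 1, $T/2\ge2dL$ cuts would leave a volume of at most

$$(1-1/e)^{2dL}\operatorname{vol}(\mathcal W)<2^{-dL}\operatorname{vol}(\mathcal W).$$

The run therefore makes fewer than $T/2$ cuts.

### D. Bisection over the level

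The inequalities

$$F(\hat w)\le\theta_++\alpha+8\iota,\qquad \theta_-\le F^*+3\alpha+\iota$$

hold initially, and Parts B and C show that every run preserves them. After $L$ runs, $\theta_+-\theta_-=\iota$. Thus $F(\hat w)-F^*\le4\alpha+10\iota$, which is (8) after rescaling. ∎

## Appendix E. Proof of Theorem 3

The commitment is fixed in advance, so each iteration takes one round. The two projections and Young's inequality give

$$\begin{aligned}
2\eta\langle\tilde g^t,x^{t+1}-w^*\rangle&\le\|x^t-w^*\|^2-\|x^{t+1}-w^*\|^2-\|x^{t+1}-x^t\|^2,\\
2\eta\langle\tilde g^{t-1},w^t-x^{t+1}\rangle&\le\|x^{t+1}-x^t\|^2-\|w^t-x^{t+1}\|^2,\\
2\eta\langle\tilde g^t-\tilde g^{t-1},w^t-x^{t+1}\rangle&\le\eta^2\|\tilde g^t-\tilde g^{t-1}\|^2+\|w^t-x^{t+1}\|^2.
\end{aligned}$$

The left-hand sides add up to $2\eta\langle\tilde g^t,w^t-w^*\rangle$. Summing over $t$ and using (13) with $\tau^t=1$, we obtain

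$$T\big(F(\hat w)-F^*\big)\le4T\iota+\frac1{2\eta}+\frac\eta2\sum_t\|\tilde g^t-\tilde g^{t-1}\|^2+\sum_t\langle\xi^t,w^*-w^t\rangle.\tag{17}$$

Pass to the Gaussian execution as in Appendix D, now with $\epsilon_0=\epsilon$ in (14). The last sum in (17) has conditionally centered Gaussian increments of variance at most $\varsigma^2$. With probability at least $1-2^{-L-1}$, it is at most $4\varsigma\sqrt{TL}\le CL^{5/2}\gamma T$, and $\|\xi^t\|^2\le16dL\varsigma^2$ for every $t$.

On this event, the $k=1$ term of Proposition 1(c) and Jensen's inequality give

$$\sum_t\|\tilde g^t-\tilde g^{t-1}\|^2\le160L^2+8\sum_t\|\xi^t\|^2\le C(L^2+L^5\gamma^2T^2)\le\frac C{\eta^2}.$$

Substituting into (17) and using $\iota\le1/T$ proves (9). ∎

## Appendix F. Proof of Theorem 4

(i) If $dL^3\le1/\gamma$, use Algorithm 2. Otherwise use Algorithm 3 with the power of two $T\in(1/\gamma,2/\gamma]$. This choice is allowed because $2^L\ge\max\{1024,\gamma^{-2}\}\ge32/\gamma$.

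In both cases the excess risk is at most $CL^4GD\gamma$ with probability at least $1-2^{-L}\ge1-\gamma^2$. It is always at most $GD$, so the bound in expectation follows. Privacy is given by Theorem 1.

(ii) Strong convexity and the Lipschitz bound give

$$\frac\mu2\|w-w^*\|^2\le F(w)-F^*\le G\|w-w^*\|.\tag{18}$$

Thus $\mathcal W$ has diameter at most $D_0:=4G/\mu$, and $F-F^*\le2G^2/\mu$ on $\mathcal W$.

Run the protocol of (i) with the same $L$ and $T$ but with budget $\epsilon/L$, on a convex body in $\mathcal W$ of diameter at most $D'$. By Theorems 2 and 3, its error on that body is at most $aGD'$ with probability at least $1-\gamma^2$. Here $a=CL^5\gamma$ and we may take $C\ge1$.

Put $D_\infty=8aG/\mu$, $D_{j+1}=\sqrt{D_\infty D_j}$, and $m=\lceil\log_2L\rceil$. Starting from $\mathcal W_0=\mathcal W$, for $j=0,\dots,m$ run this protocol on $\mathcal W_j$ with diameter bound $D_j$. Call the output $\hat w_j$, and set

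$$\mathcal W_{j+1}=\mathcal W\cap\Big(\hat w_j+\frac{D_{j+1}}2\mathbb B\Big).$$

Since $m+1\le L$, the combined protocol is $\epsilon$-DP.

With probability at least $1-L\gamma^2$, all runs meet their error bounds. On this event $w^*\in\mathcal W_j$ for every $j$, by induction, because (18) gives

$$\|\hat w_j-w^*\|\le\sqrt{2aGD_j/\mu}=D_{j+1}/2.$$

Since $D_0/D_\infty=1/(2a)\le2^L$, we have $D_m=D_\infty(D_0/D_\infty)^{2^{-m}}\le2D_\infty$. Therefore

$$\mathbb E[F(\hat w_m)]-F^*\le\frac{16a^2G^2}\mu+\frac{2L\gamma^2G^2}\mu\le\frac{CL^{10}G^2\gamma^2}\mu.\qquad∎$$

## Appendix G. Proof of Theorem 5

### A. A mean that cannot be estimated well

Let $k=\lfloor d/\epsilon\rfloor$, so that $d/(2\epsilon)\le k\le n$. Put $\kappa=k\sqrt P/I\in[\gamma/2,1]$. Draw $V_1,\dots,V_P$ independently and uniformly from $\mathbb B$. Agent $p$ receives $k$ records equal to $V_p$ and $n-k$ records equal to $0$. The mean of all records is $\bar x=(k/I)\sum_pV_p$. Expanding the fourth power and using symmetry gives

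$$\mathbb E\|\bar x\|^4\le3\kappa^4.\tag{19}$$

The $V_p$ are conditionally independent given the transcript. Indeed, the pairs consisting of an agent's data and private randomness are initially independent. Given the earlier messages, each new message reveals a function of only one pair, which preserves independence.

Changing $V_p$ changes $k$ records, and $k\epsilon\le d$. By Definition 1 and Bayes' rule, the conditional law of $V_p$ is at most $e^d$ times the uniform law. Every ball of radius $1/(2e)$ consequently has conditional probability at most $2^{-d}\le1/2$. So the conditional covariance of $V_p$ has trace at least $1/(8e^2)\ge1/64$.

Conditional covariances add by independence. Every function $\hat x$ of the transcript therefore satisfies

$$\mathbb E\|\hat x-\bar x\|^2\ge\kappa^2/64.\tag{20}$$

### B. Reduction to optimization

Take $\mathcal W=\mathbb B$, and give a record $x\in\mathbb B$ the loss $\frac\nu2\|w\|^2-\langle x,w\rangle$. This loss is $(1+\nu)$-Lipschitz and $\nu$-strongly convex on $\mathbb B$, and $w^*=\Pi_{\mathbb B}(\bar x/\nu)$.

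For (i), let $\nu=8\kappa\le8$. Since $\max\{r-1,0\}\le r^2/4$, we have $\|w^*-\bar x/\nu\|\le\|\bar x\|^2/(4\nu^2)$. Applying (20) to $\nu\hat w$ and using (19), we get

$$\big(\mathbb E\|\hat w-w^*\|^2\big)^{1/2}\ge\frac\kappa{8\nu}-\frac{\sqrt3\,\kappa^2}{4\nu^2}=\frac1{64}-\frac{\sqrt3}{256}\ge\frac1{128}.$$

Strong convexity gives $\mathbb E[F(\hat w)-F^*]\ge4\kappa/128^2\ge c\gamma$.

For (ii), let $\nu=1$. Then $w^*=\bar x$, and (20) gives $\mathbb E[F(\hat w)-F^*]\ge\kappa^2/128\ge c\gamma^2$.

In each case some dataset has expected excess risk at least the average. Rescaling the variable and the loss gives the stated dependence on $G$, $D$, and $\mu$. ∎
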